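# The Minimax Regret of Multi-Follower Bayesian Stackelberg Games with Type Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A leader with $L$ actions repeatedly commits to a mixed strategy against $n$ followers, each with $A$ actions and one of $K$ private types. When the types are revealed after each of $T$ rounds, Personnat et al. (2026) place the optimal regret between $\Omega(\sqrt{\min\{L,nK\}T})$ and $O(\sqrt{\min\{L\log(nKAT),K^n\}T})$. These bounds can be exponentially far apart. We determine the minimax regret up to a universal constant, for all $n,K,A,L,T$, and for independent, correlated and adversarial types. For correlated types it is always $O(\sqrt{(nK\log A+\log L)T})$, so it grows only logarithmically in $L$ once $L$ exceeds $nK$. When only actions are revealed, we obtain regret $O(K^{n/2}\sqrt{(nK\log A+\log L)T})$ even against adversarial types, compared with the earlier stochastic bound $O(K^n\sqrt T\log T)$.

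## 1 Introduction

In a Bayesian Stackelberg game, the best commitment depends on how the followers' private types are distributed (Conitzer & Sandholm, 2006). Personnat, Lin, Hossain and Parkes (2026) ask how much a leader loses by having to learn this distribution while playing against many followers. Under type feedback, their bounds agree up to logarithmic factors if the types are independent or if $L\le nK$.

Otherwise a wide gap remains. This case is natural, because a leader's action is often a combinatorial object, such as a patrol schedule, and $L$ is then very large. Personnat et al. raise the possibility of an $\Omega(\sqrt{\min\{L,K^n\}T})$ lower bound for correlated types. They also leave adversarial types open.

**Our Contributions:** We prove that the minimax regret under type feedback is $\Theta(\sqrt{T\min\{T,\Gamma\}})$, with $\Gamma$ given in Table 1. The rates involve the quantities

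$$
\Lambda=\begin{cases}L\log(nA)& L\le K,\\ L\log(nKA/L)& K\le L\le nK,\\ nK\log A& L\ge nK,\end{cases}
\qquad
\Lambda^+=\begin{cases}L\log(nKA/L)& L\le nK,\\ nK\log A& L\ge nK,\end{cases}
$$

and $\mu=\min\{\log L,A^n\}$.

**Table 1.** The factor $\Gamma$ under type feedback. No logarithms are hidden.

| Types | Upper bound, Personnat et al. | Lower bound, Personnat et al. | This paper, both bounds |
|---|---|---|---|
| Independent | $\min\{nK,L\log(nKAT)\}$ | $\min\{L,nK\}$ | $\Gamma_{\rm ind}=\min\{nK,\Lambda\}$ |
| General | $\min\{K^n,L\log(nKAT)\}$ | $\min\{L,nK\}$ | $\Gamma_{\rm gen}=\min\{K^n,\Lambda+\mu\}$ |
| Adversarial | open | $\min\{L,nK\}$ | $\Gamma_{\rm adv}=\min\{K^n,\Lambda^++\mu\}$ |

Three consequences stand out.

- The upper bound can improve exponentially. For $K=A=2$ and $L=2^n$, it falls from $\sqrt{2^nT}$ to $\sqrt{nT}$. Hence the lower bound $\Omega(\sqrt{\min\{L,K^n\}T})$ is false in general, although it holds when $L\le nK\log A$.
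- If $A$ is bounded and $L\le 2^{nK}$, correlation costs only a constant factor.
- In the factor $\log(nKAT)$, the $T$ can always be removed, while the $n$ and the $A$ are necessary. For $L\le K$, the $K$ can be removed for stochastic types but not for adversarial ones.

Section 5 applies the same ideas to action feedback.

**Related Works:** The closest work is Personnat et al. (2026). From it we take the model, the two stochastic algorithms, the lifting of a strategy to a distribution over regions and actions, and the use of a frequent null type in lower bounds.

For one follower, Balcan, Fragkia and Harris (2025) give a pseudo-dimension bound that is linear in $L$, logarithmic in $A$ and independent of $K$. Our Lemma 3.3 is its multi-follower version and uses the counting method of Balcan, Sandholm and Vitercik (2018). Guo et al. (2021) analyze learning from the product of empirical marginals.

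Adversarial types are studied by Balcan et al. (2015) for one follower and by Bernasconi et al. (2023) for multi-receiver persuasion. Chen et al. (2026) obtain $O(\sqrt T)$ adversarial regret in security games with several attackers. Their leader's utility is additive across followers, whereas ours is arbitrary. Bollini et al. (2026) study the different problem of unknown follower utilities.

Our action-feedback estimators come from Auer et al. (2002) and Bubeck et al. (2012). The block argument in our adversarial lower bound is due to Ben-David et al. (2009).

## 2 Model

**Multi-Follower Bayesian Stackelberg Game:** Let $n,T\ge1$ and $K,A,L\ge2$. Types lie in $\Theta=\{0,\dots,K-1\}$ and follower actions in $\mathcal A=\{0,\dots,A-1\}$. The leader knows her utility $u(\ell,\mathbf a)\in[0,1]$ and each follower's utility $v_i(\ell,a_i,\theta_i)\in[0,1]$. Both extend linearly to mixed strategies $x\in\Delta([L])$. Follower $i$ plays a best response $\mathrm{br}_i(\theta_i,x)$. The leader's payoff against the profile $\boldsymbol\theta\in\Theta^n$ is

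$$f_x(\boldsymbol\theta)=u\big(x,\mathrm{br}_1(\theta_1,x),\dots,\mathrm{br}_n(\theta_n,x)\big).$$

As in Personnat et al., a response depends only on $x$ and the follower's own type. We make the tie-breaking rule explicit. Among best responses, the follower maximizes a known secondary score $v_i'(x,a_i,\theta_i)$ that is linear in $x$, and then takes the smallest action. This includes tie-breaking in the leader's favor when $n=1$ or $u$ is additive across followers. Our lower bounds hold under *every* tie-breaking rule. Section 6 treats followers who break ties jointly.

**Online Learning Model:** In round $t$ the leader picks $x^t$, possibly at random, and earns $f_{x^t}(\boldsymbol\theta^t)$. She then sees $\boldsymbol\theta^t$ (*type feedback*) or only the actions $\mathbf a^t$ (*action feedback*).

With *general* types, the profiles are i.i.d. from an unknown distribution $\mathcal D$. With *independent* types, $\mathcal D$ is also a product distribution. With *adversarial* types, the sequence of profiles is arbitrary and fixed in advance.

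**Definition 2.1.** Let $U_{\mathcal D}(x)=\mathbb E_{\mathcal D}[f_x]$. The expected regret for stochastic and adversarial types is, respectively,

$$T\sup_xU_{\mathcal D}(x)-\mathbb E\sum_tU_{\mathcal D}(x^t)\qquad\text{and}\qquad\sup_x\sum_tf_x(\boldsymbol\theta^t)-\mathbb E\sum_tf_{x^t}(\boldsymbol\theta^t).$$

The minimax regrets $\mathfrak R_{\rm ind},\mathfrak R_{\rm gen},\mathfrak R_{\rm adv}$ take the supremum over games of size $(n,K,A,L)$, then the infimum over type-feedback algorithms, then the supremum over distributions or sequences.

An adversarial guarantee implies the same stochastic guarantee, because $\mathbb E\sup\ge\sup\mathbb E$. Thus $\mathfrak R_{\rm ind}\le\mathfrak R_{\rm gen}\le\mathfrak R_{\rm adv}$.

All implied constants are universal. We write $r=\min\{L,nK\}$ and $\rho=\min\{n,nK/r\}$, so that

$$\Lambda=r\log A+r\log\rho,\qquad \Lambda\le\Lambda^+=r\log(nKA/r)=O(nK\log A).$$

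## 3 Best Response Regions: A Convex Hull Perspective

Let $W_x:\Theta^n\to\mathcal A^n$ be the followers' response map at $x$, and let $\mathcal W=\{W_x:x\in\Delta([L])\}$. The strategies sharing one map form a *best-response region*.

**Lemma 3.1.** $\log|\mathcal W|\le5\Lambda^+$.

The earlier analysis also pays for the dimension $L$ inside each region. The next lemma reduces this cost to $\mu$.

**Lemma 3.2.** There is a family $\mathcal G$ of functions $\mathcal A^n\to[0,1]$ with $\log|\mathcal G|\le\mu$ and the following property. Define $\phi_{W,g}=g\circ W$ for $(W,g)\in\mathcal W\times\mathcal G$. Then for every $x$ there is a distribution $q_x$ supported on $\{W_x\}\times\mathcal G$ such that

$$f_x(\boldsymbol\theta)=\langle q_x,\phi(\boldsymbol\theta)\rangle\quad\text{for all }\boldsymbol\theta.$$

*Proof.* The function $u(x,\cdot)$ is a convex combination of the $L$ functions $u(\ell,\cdot)$. It is also a convex combination of the $2^{A^n}$ Boolean functions on $\mathcal A^n$. Take the smaller family and compose with $W_x$. ∎

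Put $N=|\mathcal W||\mathcal G|$, so that $\log N\le5\Lambda^++\mu$. When $K$ is large, a sample of profiles distinguishes only a few regions, which gives a second bound.

**Lemma 3.3.** The class $\{f_x\}$ has pseudo-dimension $O(L\log(nA))$.

Lemmas 3.1 and 3.3 are proved in Appendix A.

## 4 Type Feedback

**Theorem 4.1 (Main theorem).** For all $n,K,A,L,T$ and each $\bullet\in\{\mathrm{ind},\mathrm{gen},\mathrm{adv}\}$,

$$\mathfrak R_\bullet=\Theta\Big(\sqrt{T\min\{T,\Gamma_\bullet\}}\Big).$$

Since regret never exceeds $T$, this follows from Theorems 4.2–4.4 below.

### 4.1 Learning Algorithms and Upper Bounds

**Stochastic Types:** The algorithms of Personnat et al. turn out to be optimal.

> **Algorithm 1.** Choose $x^1$ arbitrarily. For $t\ge2$, play a maximizer of $U_{\hat{\mathcal D}^{t-1}}$, up to error $1/t$. In the *joint* version, $\hat{\mathcal D}^{t-1}$ is the empirical distribution of past profiles. In the *product* version, it is the product of the empirical marginals.

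**Theorem 4.2.** For general types, the joint version has regret $O(\sqrt{\Gamma_{\rm gen}T})$. For independent types, one of the two versions, chosen from $(n,K,A,L)$, has regret $O(\sqrt{\Gamma_{\rm ind}T})$.

**Adversarial Types:** The set $\{f_x\}\subseteq[0,1]^{K^n}$ is bounded. We can therefore fix a finite set $X_0$ of strategies that meets every region and approximates every $f_x$ within $1/T$ in sup norm. Let $\mathcal Q=\mathrm{conv}\{q_x:x\in X_0\}$, and let $\Pi(p)=\arg\min_{q\in\mathcal Q}\mathrm{KL}(q\|p)$.

> **Algorithm 2.** Fix $\eta>0$ and set $q^1=\Pi(\text{uniform})$. In round $t$:
> 1. Draw $x^t\in X_0$ so that $\mathbb E[q_{x^t}]=q^t$, and play it.
> 2. Form a payoff estimate $\hat\phi^t\in\mathbb R^N$.
> 3. Set $q^{t+1}=\Pi(\tilde q^{t+1})$, where $\tilde q^{t+1}\propto q^te^{\eta\hat\phi^t}$ coordinatewise.

**Theorem 4.3.** For adversarial types, there is a type-feedback algorithm with regret $O(\sqrt{\Gamma_{\rm adv}T})$.

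The proofs are in Appendices B.1 and B.2.

### 4.2 Lower Bound

**Theorem 4.4.** Under any tie-breaking rule, $\mathfrak R_\bullet=\Omega(\sqrt{T\min\{T,\Gamma_\bullet\}})$ for each of the three classes.

*Proof sketch.* Each coordinate of $x$ stores a string of bits, which followers reveal through their best responses. For correlated types, we make each bit a bet on which of two profiles is more likely.

A product distribution cannot be supported on an arbitrary list of profiles. For independent types, the leader instead selects a set of rare types and is rewarded if one of them appears. This reward is nonlinear in the type probabilities, and the nonlinearity could swamp the signal to be learned. We cancel it by subtracting the same reward computed on a mirror copy of the followers. The full proof is in Appendices B.3–B.6.

## 5 Action Feedback

Algorithm 2 also works with estimates built from actions alone.

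**Theorem 5.1.** Under action feedback, even with adversarial types, there is an algorithm with regret

$$O\Big(\sqrt{\min\{|\mathcal W|,K^n\}\,T\log N}\Big),\qquad\text{where }\log N=O(nK\log A+\log L).$$

For stochastic types, Personnat et al. obtain $O(\sqrt{|\mathcal W|LT\log T})$ and $O(K^n\sqrt T\log T)$. The first is nontrivial only if $|\mathcal W|\le T$, and there we replace $L\log T$ by at most $\log(LT)$. In the second, we replace $K^n\log T$ by $K^{n/2}\sqrt{\log N}$. The proof is in Appendix C.

## 6 Discussion

Theorem 4.1 settles type feedback up to constants, which we have not optimized. We do not claim that Theorem 5.1 is tight, or that Algorithm 2 is computationally efficient.

**Joint Tie-Breaking:** Suppose instead that the followers see the whole profile and play the joint best response that the leader likes most. The dependence on large $L$ remains logarithmic, by a vertex argument like those of Balcan et al. (2015) and Chen et al. (2026).

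There are at most $M=nK\binom A2$ indifference hyperplanes. Given $x$, consider the polytope of strategies at which every weak preference that holds at $x$ still holds. Every joint best response at $x$ remains available at the vertices of this polytope. So $f_x$ is pointwise at most a convex combination of the vertices' payoff functions. In total there are at most $\binom{M+L}{L-1}$ vertices, and exponential weights over them has type-feedback regret

$$O\Big(\sqrt{T\min\{L\log(nKA),\ nKA^2\log(nKAL)\}}\Big).$$

Theorem 4.4 still applies, but we do not determine the exact rate for this variant.

## A Appendix for Section 3

We use a standard count. For $M\ge L$, at most $M$ affine functions on $\mathbb R^L$ realize at most

$$\sum_{j\le L}2^j\binom Mj\le(2eM/L)^L\tag{1}$$

patterns of signs in $\{-,0,+\}$. Indeed, a new hyperplane splits each face it crosses into three. So the maximum number $\Phi$ of patterns satisfies $\Phi(M,L)\le\Phi(M-1,L)+2\Phi(M-1,L-1)$.

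Call $(i,k)\in[n]\times\Theta$ a *follower-type*. Its response is determined by the signs of at most $A^2$ linear functions of $x$, namely the pairwise differences of $v_i$ and of $v_i'$.

**Proof of Lemma 3.1.** Always $|\mathcal W|\le A^{nK}$, which handles $L\ge nK$. If $L\le nK$, then (1) gives $|\mathcal W|\le(2enKA^2/L)^L$. This is at most $(nKA/L)^{5L}$, since $nKA/L\ge A\ge2$. ∎

**Proof of Lemma 3.3.** Suppose that $d\ge L$ profiles $\boldsymbol\theta^j$ are shattered with thresholds $\tau_j$. They involve at most $nd$ follower-types. By (1), the responses of these follower-types take at most $(2endA^2/L)^L$ joint values.

Once the responses are fixed, each $f_x(\boldsymbol\theta^j)-\tau_j$ agrees with a fixed affine function of $x$. These $d$ functions have at most $(2ed/L)^L$ sign patterns. So $\zeta=d/L$ satisfies $2^\zeta\le4e^2nA^2\zeta^2$, which gives $\zeta=O(\log(nA))$. ∎

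## B Appendix for Section 4

### B.1 Proof of Theorem 4.2

Let $\delta_t=\mathbb E\sup_x|U_{\hat{\mathcal D}^t}(x)-U_{\mathcal D}(x)|$. The expected regret in round $t+1$ is at most $2\delta_t+1/(t+1)$. It therefore suffices to show $\delta_t=O(\sqrt{\Gamma/t})$. For the joint version we have three bounds.

1. By Lemma 3.2, the deviation of $f_x$ is at most the largest deviation among the $N$ functions $\phi_{W,g}$. Hoeffding's maximal inequality gives $\delta_t\le\sqrt{\log(2N)/(2t)}$.
2. A $[0,1]$-valued class of pseudo-dimension at most $d$, with $d\ge1$, has expected uniform deviation $O(\sqrt{d/t})$ (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1). By Lemma 3.3, $\delta_t=O(\sqrt{L\log(nA)/t})$.
3. The empirical version $\hat P$ of a distribution $P$ on $m$ points satisfies $\mathbb E\,\mathrm{KL}(\hat P\|P)\le\mathbb E\chi^2(\hat P\|P)\le m/t$. Pinsker's inequality gives $\delta_t\le\sqrt{K^n/(2t)}$.

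Use bound 2 if $L\le K$. Otherwise $\Lambda=\Lambda^+$, and we use bound 1. Together with bound 3, this gives $\Gamma_{\rm gen}$.

For independent types and the product version, KL divergence adds over followers. The argument for bound 3 then gives $\delta_t\le\sqrt{nK/(2t)}$. Choosing between the versions gives the factor $\min\{nK,\Lambda+\mu\}$. This is $O(\Gamma_{\rm ind})$, because $\mu\le L=O(\Lambda)$ if $L\le nK$, and $nK=O(\Lambda)$ otherwise. ∎

### B.2 Proof of Theorem 4.3

Write $\mathbb E_t$ for expectation given the past.

**Lemma B.1.** Suppose that in every round $\eta\hat\phi^t\le1$ coordinatewise, $\mathbb E_t\hat\phi^t-\phi(\boldsymbol\theta^t)$ is a multiple of the all-ones vector, and $\mathbb E_t\langle q^t,(\hat\phi^t)^2\rangle\le V$. Then

$$\sup_x\sum_tf_x(\boldsymbol\theta^t)-\mathbb E\sum_t\langle q^t,\phi(\boldsymbol\theta^t)\rangle\le\frac{\log N}\eta+\eta VT+1.$$

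*Proof.* For $q\in\mathcal Q$, the Pythagorean inequality (Csiszár, 1975) gives $\mathrm{KL}(q\|\Pi(p))\le\mathrm{KL}(q\|p)$. Hence $\mathrm{KL}(q\|q^1)\le\log N$. Using $e^z\le1+z+z^2$ for $z\le1$,

$$
\begin{aligned}
\mathrm{KL}(q\|q^{t+1})-\mathrm{KL}(q\|q^t)&\le-\eta\langle q,\hat\phi^t\rangle+\log\langle q^t,e^{\eta\hat\phi^t}\rangle\\
&\le-\eta\langle q-q^t,\hat\phi^t\rangle+\eta^2\langle q^t,(\hat\phi^t)^2\rangle.
\end{aligned}
$$

Sum over $t$ and take expectations, with $q=q_x$ for the best $x\in X_0$. Restricting to $X_0$ costs at most $1$. ∎

Under type feedback, take $\hat\phi^t=\phi(\boldsymbol\theta^t)-\mathbf 1$, $V=1$ and $\eta=\sqrt{\log N/T}$. The regret is $O(\sqrt{(\Lambda^++\mu)T})$.

If $K^n<\Lambda^++\mu$, run online gradient ascent (Zinkevich, 2003) on $\mathrm{conv}\{f_x:x\in X_0\}$ instead, and implement each iterate by randomizing over $X_0$. Its regret is $O(DG\sqrt T)$ for diameter $D$ and gradient norm $G$. Here $D\le\sqrt{K^n}$, and the gradients are standard basis vectors. ∎

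### B.3 Tools for the Lower Bound

Call $\gamma$ *hard* for a class if $\mathfrak R_\bullet=\Omega(\sqrt{T\min\{T,\gamma\}})$ for all $T$. If $\gamma_1$ and $\gamma_2$ are hard, then so is any quantity that is $O(\gamma_1+\gamma_2)$.

**Gadgets.** For $c\le L-1$, define the *knob* $y_c=R(L-1)x(c)$. The leader can realize any $y\in[0,R]^{L-1}$, and we take $R$ large enough for all values used below. An affine function of $y$ is linear in $x$ on the simplex. We may therefore specify follower utilities as affine functions of $y$ and then rescale them into $[0,1]$. Actions that are not mentioned are made strictly dominated.

Given $B\ge1$, let $[y_c]$ be the element of $\{0,\dots,2^B-1\}$ nearest to $y_c$, with ties rounded down. Let $\mathrm{bit}_b(j)$ be the $b$-th of the $B$ binary digits of $j$. Besides types that play a fixed action, we use three kinds.

- A **test** of an affine function $\psi$ gets utility $\psi(y)$ from action $1$ and utility $0$ from action $0$.
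- A **meter** on knob $c$ has $2^{B+1}-1$ actions, labelled $j=0,\frac12,1,\dots,2^B-1$. Action $j$ has utility $2jy_c-j^2=y_c^2-(y_c-j)^2$. Any integer that it outputs equals $[y_c]$. If $y_c=[y_c]$, it outputs $y_c$.
- A **switch** for $(c,b,z)$, with $z\in\{0,1\}$, lists the actions $0,\dots,2^B-1$ as $a_0,\dots,a_{2^B-1}$ so that $a_j$ is odd exactly when $\mathrm{bit}_b(j)=z$. Action $a_j$ has utility $2jy_c-j^2+\beta\,\mathbb 1[a_j\text{ odd}]$. The switch is *reluctant* if $\beta=-\frac12$ and *eager* if $\beta=\frac12$.

Comparing with $a_{[y_c]}$ shows that a reluctant switch plays an odd action *only if* $\mathrm{bit}_b([y_c])=z$. An eager switch plays an odd action *whenever* $\mathrm{bit}_b([y_c])=z$. If $y_c=[y_c]$, both have the unique best response $a_{y_c}$. None of these properties depends on tie-breaking.

**Opposed pairs.** A game has *$d$ opposed pairs* if there are distinct profiles $\boldsymbol\theta^{j,z}$, for $j\in[d]$ and $z\in\{0,1\}$, such that:

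- $f_x(\boldsymbol\theta^{j,0})+f_x(\boldsymbol\theta^{j,1})\le1$ for all $x$ and $j$;
- for each $\sigma\in\{0,1\}^d$, some $x$ has $f_x(\boldsymbol\theta^{j,\sigma_j})=1$ for all $j$.

**Lemma B.2.** If some game has $d\ge1$ opposed pairs, then $d$ is hard for general types. If only one follower's type varies among these profiles, then $d$ is hard for independent types.

*Proof.* We use Assouad's method. Let $\epsilon=\frac14\min\{1,\sqrt{d/T}\}$. Let $\mathcal D_\sigma$ give $\boldsymbol\theta^{j,z}$ mass $\frac{1+\epsilon}{2d}$ if $z=\sigma_j$ and $\frac{1-\epsilon}{2d}$ otherwise. If only one follower's type varies, this is a product distribution.

The optimal value is $\frac{1+\epsilon}2$. A strategy $x$ falls short of it by at least $\frac\epsilon d\sum_j|f_x(\boldsymbol\theta^{j,1})-\sigma_j|$.

If $\sigma$ and $\sigma'$ differ in one coordinate, then

$$\mathrm{KL}(\mathcal D_\sigma\|\mathcal D_{\sigma'})=\frac\epsilon d\log\frac{1+\epsilon}{1-\epsilon}\le\frac{4\epsilon^2}d.$$

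By Pinsker's inequality, the two laws of the history are within total variation $\frac12$. For uniform $\sigma$, it follows that $\mathbb E|f_{x^t}(\boldsymbol\theta^{j,1})-\sigma_j|\ge\frac14$ for all $j$ and $t$. So the regret is at least $\epsilon T/4$. ∎

**Mirrors.** Let $2h\le n$. Let $P$ be a set of $dm$ follower-types $(i,k)$ with $i\le h$ and $k\ne0$, called *items*. We require that no follower owns more than $d$ items. The *twin* of item $(i,k)$ is $(h+i,k)$. Split $P$ into $d$ groups of size $m$. A *transversal* contains exactly one item from each group.

We consider only profiles in which every nonzero type is an item or a twin. For $S\subseteq P$, define

$$F_S(\boldsymbol\theta)=\tfrac12\big(1+\mathbb 1[\text{an item of }S\text{ occurs in }\boldsymbol\theta]-\mathbb 1[\text{the twin of an item of }S\text{ occurs in }\boldsymbol\theta]\big).$$

A game is a *$(d,m)$-mirror* if, on these profiles:

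- for each $x$ there is a set $S(x)\subseteq P$ with $f_x\le F_{S(x)}$;
- for each transversal $\sigma$, some $x$ has $f_x=F_\sigma$.

**Lemma B.3.** Let $m_0=2^{32}$. If some game is a $(d,m)$-mirror with $d\ge1$ and $m\ge m_0$, then $d\log m$ is hard for independent types.

*Proof.* Put $p=1/(4d)$ and $\epsilon^2=\min\{1,3d\log m/(32T)\}$. Let $\mathcal D_0$ be the product distribution in which each item and each twin has probability $p$, with the remaining mass on type $0$. For a transversal $\sigma$, obtain the product distribution $\mathcal D_\sigma$ by moving mass $\epsilon p$ from type $0$ to each item of $\sigma$.

Type $0$ has mass at least $\frac34$ under $\mathcal D_0$. Bounding each follower's KL divergence by its $\chi^2$ divergence gives

$$\mathrm{KL}(\mathcal D_\sigma\|\mathcal D_0)\le d\epsilon^2p+\tfrac43(d\epsilon p)^2=\epsilon^2/3.\tag{2}$$

*Step 1: the value of a set.* Suppose follower $i$ owns $s_i$ items of $S$ and $o_i$ items of $S\cap\sigma$. Then $\mathbb E_{\mathcal D_\sigma}F_S=\frac12(1+G_\sigma(S))$, where

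$$
\begin{aligned}
G_\sigma(S)&=\prod_i(1-ps_i)-\prod_i(1-ps_i-\epsilon po_i)\\
&=\sum_i\epsilon po_i\prod_{j<i}(1-ps_j-\epsilon po_j)\prod_{j>i}(1-ps_j).
\end{aligned}
$$

The factor multiplying $\epsilon po_i$ is at most $e^{ps_i-p|S|}\le\frac43e^{-p|S|}$, since $ps_i\le\frac14$. For $S=\sigma$, it is at least $1-2pd=\frac12$. Therefore

$$G_\sigma(\sigma)\ge\frac\epsilon8,\qquad G_\sigma(S)\le\frac{\epsilon|S\cap\sigma|}{3d}\,e^{-|S|/(4d)}.\tag{3}$$

*Step 2: a fixed set is rarely good.* Call $S$ *good* for $\sigma$ if $G_\sigma(S)>\epsilon/16$. By (3) and $|S\cap\sigma|\le d$, this requires $|S\cap\sigma|>3d/16$ and $|S|<4d\log(16/3)<7d$.

Fix $S$ with $|S|<7d$ and draw $\sigma$ uniformly. Then $|S\cap\sigma|$ is a sum of independent indicators with total mean below $7d/m$. The Chernoff bound $\Pr[X\ge a]\le(e\,\mathbb EX/a)^a$ gives

$$\Pr_\sigma[S\text{ is good for }\sigma]\le(102/m)^{3d/16}\le m^{-d/8}.$$

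*Step 3: change of measure.* Under both $\mathbb P$ and $\mathbb Q$, let $\sigma$ be uniform. Draw the profiles from $\mathcal D_\sigma$ under $\mathbb P$ and from $\mathcal D_0$ under $\mathbb Q$. Let $E$ be the event that $S(x^t)$ is good for $\sigma$.

Under $\mathbb Q$, $x^t$ is independent of $\sigma$, so $\mathbb Q(E)\le m^{-d/8}$. Data processing and (2) give

$$\mathbb P(E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(E))}\le\frac{T\epsilon^2/3+\log2}{(d/8)\log m}\le\frac12.$$

Outside $E$, round $t$ has regret at least $\frac12(\frac\epsilon8-\frac\epsilon{16})=\frac\epsilon{32}$. The total regret is thus at least $\epsilon T/64$. ∎

### B.4 Proof of Theorem 4.4: Independent Types

Since $\Gamma_{\rm ind}\le\min\{nK,L\log A\}+r\log\rho$, it suffices to prove Claims B.2 and B.3. We begin with a single follower.

**Claim B.1.** $\min\{K,L\log A\}$ is hard for independent types. In particular, constants are hard.

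*Proof.* Let $B=\lfloor\log_2A\rfloor$, and choose $d=\min\{\lfloor K/2\rfloor,(L-1)B\}$ distinct positions $(c,b)$. For each position, give follower 1 two types, the reluctant switches for $(c,b,0)$ and $(c,b,1)$. Fix the types of all other followers, and let $u=\mathbb 1[a_1\text{ odd}]$.

The two switches of a position are never both odd, and integer knobs realize every pattern of bits. So the game has $d$ opposed pairs, and Lemma B.2 applies. ∎

The next two constructions share a template. Let $h=\lfloor n/2\rfloor$, let type $0$ always play action $0$, and set

$$u=\tfrac12\big(1+\mathbb 1[a_i\text{ is odd for some }i\le h]-\mathbb 1[a_i\text{ is odd for some }h<i\le2h]\big).$$

Suppose an item plays an odd action only if it lies in $S(x)$, and its twin plays an odd action whenever the item lies in $S(x)$. Then $f_x\le F_{S(x)}$. Equality holds at any $x$ where both implications are equivalences.

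**Claim B.2.** $\min\{nK,L\log A\}$ is hard for independent types.

*Proof.* Let $B=\lfloor\log_2A\rfloor$ and $d=\lfloor\min\{h(K-1),(L-1)B\}/m_0\rfloor$. If $h<m_0$, then $n$ is bounded and Claim B.1 suffices. If $h\ge m_0$ and $d=0$, then the claimed quantity is bounded.

Otherwise, spread $dm_0$ items evenly over the first $h$ followers. Each owns at most $\lceil dm_0/h\rceil\le\min\{d,K-1\}$ items. Give each item its own position $(c,b)$. Make the item a reluctant switch for $(c,b,1)$, and make its twin an eager switch for $(c,b,1)$.

Let $S(x)$ be the set of items with $\mathrm{bit}_b([y_c])=1$. The template applies, and integer knobs realize every subset with equality. So the game is a $(d,m_0)$-mirror, and Lemma B.3 applies. ∎

**Claim B.3.** $r\log\rho$ is hard for independent types.

*Proof.* If $\rho<3m_0$, then $r\log\rho=O(r)$ and Claim B.2 suffices. Assume $\rho\ge3m_0$.

*Case $r\ge3$.* Let

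$$d=\lfloor(r-1)/2\rfloor\ge r/4,\qquad m=\lfloor h\min\{d,K-1\}/d\rfloor.$$

Since $h\ge n/3$ and $(K-1)/d\ge K/r$, we have $m\ge\lfloor\rho/3\rfloor\ge m_0$. Place items indexed by $(c,j)\in[d]\times[m]$ on the first $h$ followers, at most $\min\{d,K-1\}$ on each, and group them by $c$. Define

$$\psi_{c,j}=2jy_{2c-1}-j^2-y_{2c},\qquad S(x)=\{(c,j):\psi_{c,j}\ge-\tfrac12\}.$$

This uses $2d\le L-1$ knobs. Item $(c,j)$ is a test of $\psi_{c,j}+\frac14$, and its twin is a test of $\psi_{c,j}+\frac34$. So the template applies.

Given a transversal $\{(c,\sigma_c)\}_c$, set $(y_{2c-1},y_{2c})=(\sigma_c,\sigma_c^2)$. Then $\psi_{c,j}=-(j-\sigma_c)^2$, so exactly the selected items and their twins play $1$. The game is a $(d,m)$-mirror, and $d\log m=\Omega(r\log\rho)$.

*Case $r=2$.* It suffices to show that $\log n$ is hard. Let $d=\lfloor\log_2(n/4)/m_0\rfloor$ and $B=dm_0$. If $d=0$, then $\log n$ is bounded.

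Otherwise take $h=B$, with items $(b,1)$ for $b\le B$. The first $2B$ followers play their type, $0$ or $1$, as their action. We use $2(2^B-1)$ further followers as *helpers*, which is possible because $2B+2^{B+1}\le n$. Helpers always have type $0$, and helper $s$ is a test of $y_1-(2s-1)/4$.

If an even number $2j$ of helpers play $1$, then $j=[y_1]$. If $y_1=j\in\{0,\dots,2^B-1\}$, then exactly $2j$ helpers play $1$.

Let $S_j=\{(b,1):\mathrm{bit}_b(j)=1\}$. When $2j$ helpers play $1$, the leader receives $F_{S_j}$ evaluated at the reported types. When an odd number play $1$, she receives $0$. Then $f_x\le F_{S_{[y_1]}}$, and integer values of $y_1$ realize every subset with equality. So the game is a $(d,m_0)$-mirror with $d=\Omega(\log n)$. ∎

### B.5 Proof of Theorem 4.4: General Types

We have

$$\Gamma_{\rm gen}\le r\log\rho+\min\{K^n,\mu\}+\min\{K^n,r\log A\}.$$

Claim B.3 handles the first term. We handle the other two with Lemma B.2.

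**Claim B.4.** $\min\{K^n,\mu\}$ is hard for general types.

*Proof.* Let $J=\min\{K,A\}$, and let each type $k<J$ always play action $k$. Choose $d=\min\{\lfloor J^n/2\rfloor,\lfloor\log_2L\rfloor\}$ disjoint pairs $\boldsymbol\theta^{j,0},\boldsymbol\theta^{j,1}$ in $\{0,\dots,J-1\}^n$. Fix a surjection $\ell\mapsto\sigma(\ell)$ from $[L]$ onto $\{0,1\}^d$. Setting $u(\ell,\boldsymbol\theta^{j,z})=\mathbb 1[\sigma_j(\ell)=z]$ makes the pairs opposed. ∎

**Claim B.5.** $\min\{K^n,r\log A\}$ is hard for general types.

*Proof.* If $K^n<8nK$ or $A<4$, then Claim B.2 suffices. So assume $A\ge4$ and $K^n\ge8nK$, which forces $n\ge2$.

In each case below we construct profiles $\boldsymbol\theta^{(c,b),z}$ with payoffs in $\{0,1\}$. Such a profile pays $1$ only if $\mathrm{bit}_b([y_c])=z$, and the converse holds when the knobs lie in $\{0,\dots,2^B-1\}$. The profiles therefore form opposed pairs, and it remains to count them.

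*Case $A\le16^K$.* Let $B=\min\{\lfloor\log_2A\rfloor-1,\lfloor K/2\rfloor\}=\Omega(\log A)$ and $r'=\min\{L-1,(n-1)(K-1)\}\ge r/4$.

Choose $r'$ follower-types $(i,k)$ with $i<n$ and $k\ne0$, and make each a meter on its own knob. For $i<n$, type $0$ always outputs $\frac12$. Follower $n$ has $2B\le\min\{K,A\}$ types $(b,z)$, and announces its type by its action.

The leader receives $1$ if follower $n$ announces $(b,z)$ and some other follower outputs an integer whose $b$-th bit is $z$. Otherwise she receives $0$. In the profile $\boldsymbol\theta^{(c,b),z}$, the meter on knob $c$ occurs, follower $n$ has type $(b,z)$, and all other types are $0$. This gives $r'B=\Omega(r\log A)$ pairs.

*Case $A>16^K$.* Let $B=\lfloor\log_2(A/K)\rfloor-1\ge\frac12\log_2A$ and $r'=r-1\ge r/2$. Assign the $nK$ follower-types evenly to $r'$ knobs, so that each knob receives at least $nK/(2r')$ of them.

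Each follower-type is a meter on its knob. The $K$ types of a follower use disjoint sets of actions, which is possible because $K2^{B+1}\le A$. The actions therefore reveal the profile. Say that a profile *sees* knob $c$ if it contains a meter on $c$.

Build the pairs greedily. While some knob $c$ has an unused bit $b$ and is seen by two unused profiles, name those profiles $\boldsymbol\theta^{(c,b),0}$ and $\boldsymbol\theta^{(c,b),1}$. The leader receives $1$ if the revealed profile is $\boldsymbol\theta^{(c,b),z}$ and its first meter on $c$ outputs an integer whose $b$-th bit is $z$. Otherwise she receives $0$.

Let $d$ be the number of pairs when the process stops. If at least half of the knobs have no unused bit, then $d\ge r'B/2=\Omega(r\log A)$.

Otherwise, the knobs with an unused bit hold at least $nK/4$ follower-types. Some follower has at least $K/4$ of its types on these knobs, so at least $K^n/4$ profiles see one of them. Each such knob is seen by at most one unused profile. Hence $2d\ge K^n/4-r'\ge K^n/8$. ∎

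### B.6 Proof of Theorem 4.4: Adversarial Types

The difference $\Lambda^+-\Lambda$ equals $L\log(K/L)$ if $K>L$, and is zero otherwise. If $K<16L$, it is $O(\Lambda)$, and the bound for general types suffices. It remains to show that $L\log(K/L)$ is hard for adversarial types when $K\ge16L$.

Let $B=\lfloor\log_2(K/(2L))\rfloor\ge\frac12\log_2(K/L)$ and $u=\mathbb 1[a_1=1]$. For each knob $c$ and each $s\in\{1,\dots,2^B-1\}$, give follower 1 two types:

- an *upper* type, which is a test of $y_c-s+\frac14$;
- a *lower* type, which is a test of $s-\frac34-y_c$.

This uses at most $K$ types. No strategy makes both types play $1$. For integer $y_c$, the upper type plays $1$ exactly when $y_c\ge s$, and the lower type plays $1$ exactly when $y_c<s$.

Split the rounds into $d=\min\{T,(L-1)B\}$ blocks, each of length at least $T/(2d)$. Each knob starts with the candidate interval $\{0,\dots,2^B-1\}$. For each block, the adversary acts as follows.

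1. It picks a knob $c$ whose interval is not a singleton, and lets $s$ be the first element of the upper half.
2. In each round, it presents the upper or lower type for $(c,s)$ according to a fresh fair coin.
3. At the end of the block, it keeps the half of the interval that corresponds to the more frequent type.

This random sequence does not depend on the leader's play, and she earns at most $T/2$ in expectation. Setting each knob to a surviving candidate earns the majority count in every block.

By Khintchine's inequality, the expected majority count in $w$ fair tosses is at least $w/2+\frac12\sqrt{w/2}$. The expected regret is therefore at least $\sqrt{dT}/4$, and some fixed sequence forces at least this much. This completes the proof of Theorem 4.4. ∎

## C Appendix for Section 5

**Proof of Theorem 5.1.** We give two estimators for Algorithm 2 and use the one with the smaller bound.

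*The bound with $|\mathcal W|$.* Let $q^t(W)=\sum_gq^t(W,g)$, which is the probability that $W_{x^t}=W$. The proof of Lemma B.1 shows that $\mathrm{KL}(q\|q^t)$ stays finite for all $q\in\mathcal Q$. Since $X_0$ meets every region, $q^t(W)>0$. Set

$$\hat\phi^t_{W,g}=-\frac{\mathbb 1[W_{x^t}=W]\,(1-g(\mathbf a^t))}{q^t(W)}.$$

This vector is nonpositive, has conditional mean $\phi(\boldsymbol\theta^t)-\mathbf 1$, and satisfies $\mathbb E_t\langle q^t,(\hat\phi^t)^2\rangle\le|\mathcal W|$. Lemma B.1 with $\eta=\sqrt{\log N/(|\mathcal W|T)}$ gives regret $O(\sqrt{|\mathcal W|T\log N})$.

*The bound with $K^n$.* View each $\phi_\iota$, for $\iota=(W,g)$, as a vector in $\mathbb R^{K^n}$. For a distribution $p$ over indices, let $\Sigma(p)=\sum_\iota p_\iota\phi_\iota\phi_\iota^\top$. Inverses are taken on the span of the $\phi_\iota$. By Kiefer and Wolfowitz (1960), there is a distribution $\nu$ such that $\Sigma(\nu)$ is invertible on this span and $\phi_\iota^\top\Sigma(\nu)^{-1}\phi_\iota\le K^n$ for all $\iota$.

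Put $\eta=\sqrt{\log N/(K^nT)}$ and $\alpha=\eta K^n$. If $\alpha>\frac12$, the claimed bound is trivial. Otherwise, modify the first step of Algorithm 2 as follows.

- With probability $1-\alpha$, draw $x^t$ as before, and then draw $\iota^t\sim q_{x^t}$.
- With probability $\alpha$, draw $\iota^t=(W,g)\sim\nu$, and play any $x^t$ with $W_{x^t}=W$.

Then $\iota^t=(W^t,g^t)$ has law $p^t=(1-\alpha)q^t+\alpha\nu$, and the leader can compute $g^t(\mathbf a^t)=\phi_{\iota^t}(\boldsymbol\theta^t)$. Set

$$\hat\phi^t_\iota=\phi_\iota^\top\Sigma(p^t)^{-1}\phi_{\iota^t}\,g^t(\mathbf a^t).$$

Since $\mathbb E_t[\phi_{\iota^t}g^t(\mathbf a^t)]=\Sigma(p^t)e_{\boldsymbol\theta^t}$, this estimate is unbiased. Since $\Sigma(p^t)\succeq\alpha\Sigma(\nu)$, Cauchy–Schwarz gives $|\hat\phi^t_\iota|\le K^n/\alpha=1/\eta$. Since $q^t\le2p^t$,

$$\mathbb E_t\langle q^t,(\hat\phi^t)^2\rangle\le2\sum_\iota p^t_\iota\,\phi_\iota^\top\Sigma(p^t)^{-1}\phi_\iota\le2K^n.$$

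Exploration costs at most $\alpha T$. By Lemma B.1, the regret is at most

$$\frac{\log N}\eta+3\eta K^nT+1=O\big(\sqrt{K^nT\log N}\big).\qquad∎$$
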